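# The Sample Complexity of State Abstraction in MAXQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dietterich gave five conditions under which a MAXQ hierarchy can ignore state variables and still converge to a recursively optimal policy. A natural strengthening would be a learning time polynomial in the number $m$ of values that remain to be stored. We show that no algorithm achieves this, and we determine the true rate. For hierarchies of depth $d\ge4$ with unit action gap and polynomially bounded rewards and horizon, matching the return of the recursively optimal policy takes $m^{\Theta(\min(d,\sqrt m))}$ episodes in the worst case. The lower bound uses only Dietterich's conditions and holds for learners that see the whole state. The upper bound holds for every abstraction that represents the recursively optimal values exactly.

## 1 Introduction

State abstraction is one of the main reasons to use hierarchy in reinforcement learning. Dietterich [1, 2] identified five conditions under which it is safe in the MAXQ framework, gave an asymptotic convergence theorem, and observed that the smaller tables were learned much faster. Finite-sample results came later. Jong and Stone [3] analyzed a model-based MAXQ learner, and Wen et al. [4] bounded regret when subproblems repeat. Polynomial lower bounds are known for options [5] and for goal-conditioned hierarchies [6]. Most recently, Jonsson et al. [7] obtained polynomial sample complexity for learning two levels in parallel. They note that a nearly optimal subtask may exit quite differently from an optimal one, and they impose conditions that prevent this.

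These results leave open whether a small abstract table is enough for fast learning. Without hierarchy it is: Dong, Van Roy and Zhou [8] learn with any exact aggregation of $Q^*$ at a cost polynomial in the number of cells. With arbitrary linear features, the cost can be exponential even when the action gap is constant, as Wang, Wang and Kakade [9] showed. A MAXQ value is a sum of aggregated tables, and neither result settles this case.

We show that the answer is $m^{\Theta(\min(d,\sqrt m))}$. A subtask can turn a small difference in value into a large difference in behavior. A chain of subtasks can therefore make a top-level decision depend on an event that is almost never seen. Passing $n$ unknown numbers through $n$ levels takes about $n^2$ stored values, which gives the lower bound. Conversely, among $\sqrt m$ scales of visiting probability, some scale contains at most $\sqrt m$ stored values. A learner can guess those values and ignore everything rarer. To our knowledge, this is the first superpolynomial lower bound under Dietterich's conditions, and the first subexponential upper bound for exact MAXQ abstractions of arbitrary depth.

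## 2 The MAXQ Framework with a Finite Budget

We consider finite, undiscounted MDPs in which every episode ends within $H$ steps and every reward has magnitude at most $R$. The expected return of a policy $\pi$ is $J(\pi)$.

A *task graph* is a rooted DAG whose internal nodes are subtasks and whose leaves are primitive actions. Its *depth* $d$ is the largest number of subtasks on a path. In each state $s$, a subtask $i$ is either terminated or active. If active, it has a nonempty set $A_i(s)$ of executable children. As in [2, Section 3.2], this set may depend on $s$. Execution is by call and return. The root runs until the episode ends, and at that point every subtask is terminated.

A *behavior* is any rule, possibly history-dependent, for choosing children. A *decision point* is a pair $(i,s)$ at which some behavior may have to choose.

The recursively optimal policy $\pi^*$ is defined from the leaves up. For a primitive action $a$, let $V^*(a,s)$ be its expected reward. For a subtask, let $V^*(i,s)=0$ if $i$ is terminated, and otherwise
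$$V^*(i,s)=\max_{j\in A_i(s)}\,[V^*(j,s)+C^*(i,s,j)],\qquad C^*(i,s,j)=E\,V^*(i,s').\tag{1}$$
Here $s'$ is the state in which $j$ returns when run from $s$ under $\pi^*$. The policy $\pi^*$ chooses the maximizing child. The problem has *gap* $\Delta$ if, at every decision point, this child beats every other by at least $\Delta$.

An *abstraction of size* $m$ assigns each entry $C(i,s,j)$ or $V(a,s)$ needed at a decision point to one of $m$ *cells*, or to the constant 0. Each cell belongs to a single node. The abstraction is *exact* if all entries in a cell $e$ have the same true value $\theta^*_e$, and the entries assigned to 0 vanish. Dietterich's five conditions produce exact abstractions [1, proof of Theorem 2; 2, Section 5].

A learner is given the graph, the abstraction, $H$, $R$ and $\Delta$. It runs episodes from the initial state distribution and then outputs a policy $\pi$. It *succeeds* if
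$$J(\pi)\ge J(\pi^*)-\varepsilon .$$
The learner sees the entire state, and neither it nor its output has to obey the hierarchy. Success therefore asks for less than finding $\pi^*$.

## 3 A Hard Task with Safe State Abstraction

Consider the following Quiz Task. There are $n$ kinds of lottery ticket, and kind $u$ has an unknown worth $z_u\in\{0,\dots,q\}$. The agent answers $nq$ questions $(u,t)$ in a fixed order, with $1\le u\le n$ and $1\le t\le q$. Each asks whether to keep or sell a ticket of kind $u$ at offer $t$. The agent wins a prize if its answers spell
$$\mathrm{key}(z)=\big(\mathbf 1\{t\le z_u\}\big)_{u,t},$$
where 1 means keep. Distinct vectors $z$ have distinct keys.

With probability $p\le 1/2$, an answer is audited. The audit puts the same decision, with a random offer, to the agent one level down. That answer serves as the outcome of the lottery, and it may be audited in turn. There are $L$ levels, and only an audit of the lowest consults $z_u$ directly.

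The random offer is the Becker–DeGroot–Marschak mechanism [10]. Combination locks are standard in lower bounds [11], and information is hidden behind geometrically decaying probabilities in [9]. Here these ingredients must fit within Dietterich's conditions.

Formally, the state consists of:

- the current question $(u,t)$ and an offer $v\in\{0,\dots,q\}$;
- a record $\rho$ of the answers so far and a verdict $\ell\in\{\bot,0,1\}$;
- registers $w_0,\dots,w_L$ with values in $\{\text{idle},\text{start},\text{offer},\text{wait}_0,\text{wait}_1,\text{done}_0,\text{done}_1\}$.

An episode begins at the first question with $v=0$, $\rho$ empty, $\ell=\bot$, $w_L=\text{start}$, and the other registers idle. The prize is $K=16nq(q-1)+4$.

| Action | Legal when | Effect | Reward |
|---|---|---|---|
| Draw | $w_k=\text{start}$, $k\ge1$ | $w_k:=\text{offer}$. If $k=L$ then $v:=t$; otherwise $v$ is uniform on $\{1,\dots,q\}$. | 0 |
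| Keep ($b=1$), Sell ($b=0$) | $w_k=\text{offer}$ | $v:=0$. With probability $p$, $w_k:=\text{wait}_b$ and $w_{k-1}:=\text{start}$; otherwise $w_k:=\text{done}_b$. | $(1-b)(2v-1)$, using the old $v$ |
| Reveal | $w_0=\text{start}$ | $w_0:=\text{done}_o$, where $\Pr(o=1)=z_u/q$. | 0 |
| Settle$_k$ | $w_k=\text{wait}_b$, $w_{k-1}=\text{done}_o$ | $w_k:=\text{done}_b$ and $w_{k-1}:=\text{idle}$. | $(2b-1)\,o\,q/p$ |
| File$_b$ | $w_L=\text{done}_b$ | Append $b$ to $\rho$. Move to the next question with $w_L:=\text{start}$, or set $w_L:=\text{idle}$ if none remains. If $\rho$ has $nq$ bits, set $\ell:=\mathbf 1\{\rho=\mathrm{key}(z)\}$ and erase $\rho$. | 0 |
| Collect | $\ell\ne\bot$ | The episode ends. | $K\ell$ |

A further action Quit, or any illegal action, ends the episode with reward 0. Ending the episode sets every variable to a blank symbol. The state space consists of the configurations reachable for some $z$, so it reveals nothing about $z$. The horizon is $H=nq(3L+2)+1$.

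The task graph is a chain Root, Quiz, $G_L,\dots,G_1$, of depth $L+2$. Write $G_0$ for the primitive action Reveal.

- $G_k$ is active when $w_k$ is start, offer or wait. At start its child is Draw, and at offer its children are Keep and Sell. At wait its child is $G_{k-1}$ if $w_{k-1}=\text{start}$, and Settle$_k$ if $w_{k-1}$ is done.
- Quiz is active when $w_L$ is neither idle nor blank. Its child is $G_L$ if $w_L=\text{start}$, and File$_b$ if $w_L=\text{done}_b$.
- Root has child Quiz in the initial state, and Collect when $\ell\ne\bot$.

In every other state where a subtask is active, its only child is Quit. Those cases are never decision points. No subtask terminates while a descendant is still running.

**Lemma 1.** *The Quiz Task has gap 1. At every level, $\pi^*$ keeps exactly when $v\le z_u$. In particular, $\pi^*$ always wins the prize.*

**Proof:** The only real choices are between Keep and Sell. Suppose that $G_{k-1}$, run from start, ends in $\text{done}_1$ with probability $z_u/q$. This holds for $k=1$. Let $W$ be the expected reward of that run, which does not depend on the offer or answer at level $k$. At level $k$, Keep is worth $pW+z_u$ and Sell is worth $pW+2v-1-z_u$. The difference is the odd integer $2(z_u-v)+1$, which is positive exactly when $v\le z_u$. For $k<L$ the offer is uniform, so $G_k$ ends in $\text{done}_1$ with probability $z_u/q$, and the induction continues. At level $L$ we have $v=t$, so the answers spell $\mathrm{key}(z)$. ∎

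We now apply the conditions of [1]. The resulting abstraction is the same for every $z$.

**Condition 1: Subtask Irrelevance.** A subtask may keep variables $X$ and drop the remaining variables $Y$ if the following holds for each child $j$ and every stationary abstract policy of its descendants. The result and duration $N$ of $j$ satisfy
$$P(x',y',N\mid x,y,j)=P(x',N\mid x,j)\,P(y'\mid y,j),$$
and the value of $j$ does not depend on $y$.

For $G_k$ with $k<L$, take $X=(u,v,w_0,\dots,w_k)$. For $G_L$ and Quiz, take $Y=(\rho,\ell)$. Every child other than File$_b$ and Quit reads and writes only $X$. Those two pay nothing, and they change $X$ and $Y$ by separate deterministic maps.

**Condition 2: Leaf Irrelevance.** A primitive action may drop variables that do not affect its expected reward. Sell needs only $v$, because it is legal exactly when $v\ge1$. Settle$_k$ needs $(w_k,w_{k-1})$, and Collect needs $\ell$. The six other actions need nothing. The leaves thus use at most $(q+1)+49L+3+6$ cells.

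**Condition 3: Result Distribution Irrelevance.** The entry $C(i,s,j)$ may drop variables that, under all abstract policies, do not affect the distribution of the state in which $j$ returns. Keep and Sell erase the offer, so their completion values drop $v$.

**Condition 4: Termination.** If the return of $j$ always terminates $i$, then $C(i,s,j)=0$. This covers Settle$_k$, Collect and Quit.

Each $G_k$ with $k<L$ is left with five cells per value of $u$: one each for Draw, Keep and Sell, and two for calling $G_{k-1}$. Similarly, $G_L$ has five cells per question. Quiz has three per question, and Root has one in all. This accounts for every state, whether or not it is a decision point, so Condition 5 (Shielding) is not needed. The size is at most
$$5n(L-1)+8nq+q+49L+11\;\le\;54\,n(L+q).\tag{2}$$

**Theorem 1 (Lower Bound).** *Suppose that a learner knows everything about the Quiz Task except $z$ and uses at most $T$ episodes. If for every $z$ it succeeds with probability at least $1/2$ for $\varepsilon=K/4$, then*
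$$T+1\;\ge\;\frac{1}{4\,[(q+1)^{-n}+nq\,p^L]}.$$

**Proof:** We first show that a successful policy must often win the prize. Call a Keep or Sell decision, together with its settlement if there is one, a *round*. Under any policy, a given question leads to a round at level $k$ with probability at most $p^{L-k}$. The expected number of rounds is therefore at most
$$\bar N=nq\sum_{k=1}^Lp^{L-k}\le 2nq,$$
with equality in the first bound for $\pi^*$.

Given the past, Sell earns at most $2q-1$ in its round. Keep earns at most $p\cdot q/p\le 2q-1$ in expectation. Under $\pi^*$, a round earns $\max(z_u,\,2v-1-z_u)\ge1$ in expectation. Hence a policy $\pi$ that wins with probability $\omega$ satisfies
$$J(\pi)-J(\pi^*)\le(2q-2)\bar N-K(1-\omega)\le K/4-K(1-\omega).\tag{3}$$
Success therefore implies $\omega\ge1/2$. Run the learner, and then run its output for one more episode. For every $z$, this last episode wins with probability at least $1/4$.

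Now choose $z$ uniformly. Using the same random numbers, repeat the $T+1$ episodes in a reference MDP where Reveal always gives $o=0$ and the verdict is always 0. The two runs agree until Reveal is legally executed or the completed record equals $\mathrm{key}(z)$. So if the real run wins, one of these events occurs in the reference run.

The reference run is independent of $z$ and completes at most $T+1$ records. It thus produces the key with probability at most $(T+1)(q+1)^{-n}$. Reaching Reveal takes $L$ consecutive audits of one question, which happens with probability at most $(T+1)nq\,p^L$. The sum of these two bounds must be at least $1/4$. ∎

Taking $L=2n$ and $p=1/(q+1)$, and using $nq\le(q+1)^n$, we obtain
$$T+1\ge (q+1)^n/8.\tag{4}$$

The case $q=1$ shows that the difficulty does not come from a badly designed hierarchy. By (3), $\pi^*$ is then optimal among *all* policies. The rewards are integers between $-2$ and $4$, all transition probabilities are $0$, $1/2$ or $1$, and the gap is 1. Even so, coming within 1 of the optimal return takes $2^{\Omega(\sqrt m)}$ episodes.

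If $R/\Delta$ is unrestricted, depth is unnecessary. Taking $q=L=1$ and $p=4^{-n}$ gives a lower bound of $2^{\Omega(m)}$ at depth 3.

## 4 A Matching Learning Algorithm

We now show that no exact abstraction is substantially harder than the Quiz Task. The algorithm lowers optimistic estimates in small steps, as in Delayed Q-learning [12]. It starts over when it finds a better exploration policy, in the spirit of [13]. Its choice of a thin layer resembles Baker's shifting technique [14].

Divide all rewards, $\Delta$ and $\varepsilon$ by $HR$. Every sum of consecutive rewards then lies in $[-1,1]$, and we assume $\Delta,\varepsilon\le1$. Set
$$\eta=\frac{\Delta}{300m^3H},\qquad \xi=9m\eta,\qquad\text{so that}\quad m\xi\le m^2H\xi=0.03\Delta .$$

A table $\theta\in[-1,1]^m$ defines values $V_\theta$ and a greedy policy through the first equation of (1). A cell is *visible* at $(i,s)$ if it is read in evaluating $V_\theta(i,s)$. That is, it lies on some path of executable children from $i$ down to a leaf in state $s$. An episode *meets* a cell if the cell is visible at one of its decision points.

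A path uses each cell at most once. So if all visible cells are within $\xi$ of their true values, then $V_\theta$ is within $m\xi$ of $V^*$, and the greedy choice is that of $\pi^*$. The choice remains correct if the cells of $i$ itself are only within $0.42\Delta$, since each compared value then errs by at most $0.45\Delta$.

**Queries.** The algorithm uses episodes only to estimate expectations $E_\nu F$. Here $\nu$ is a behavior, and $F$ is a function of the episode with $|F|\le3mH$. Until the final count, we assume that every answer is accurate to within a tolerance $\tau$.

**Exploration.** For each cell $e$, the algorithm keeps a behavior $\nu_e$, initially arbitrary. Let $P_e$ be the probability that $\nu_e$ meets $e$. Let $\mu_e$ be its estimate, clipped to $[\tau,1]$, so that $|\mu_e-P_e|\le\tau$.

To *test* a behavior $\nu$, estimate in the same way its probability of meeting each cell. If the estimate for some $e$ exceeds $2\mu_e$, replace $\nu_e$ and $\mu_e$ by $\nu$ and this estimate, discard all tables, and restart. There are at most $m\log_2(1/\tau)$ restarts. A behavior that passes the test meets each $e$ with probability at most $3\mu_e$.

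**Trials.** The *trial* for $e$ follows $\nu_e$ until $e$ first becomes visible. It then descends to an entry of $e$, makes the corresponding choice, and acts greedily for the current table from then on. The event $A$ that this forced choice occurs has probability $P_e$. Every trial is tested before it is used.

Fix a threshold $\lambda\le 1$ with $\tau\le\eta\lambda$. Call $e$ *common* if $\mu_e>\lambda$, and *rare* if $\mu_e\le\eta\lambda$. A trial that passes its test meets a rare cell with probability at most $\beta=3m\eta\lambda$. We will use
$$\tau\le\beta/3,\qquad 3\beta/\lambda=\xi,\qquad P_e\ge\lambda/2\ \text{ for common } e.$$
The next two lemmas concern runs in which no restart occurs.

**Procedure Coarse$(i,\lambda)$.** Set every cell of subtask $i$ to 1. In the trial for a common cell $e$ of $i$, consider the invocation of $i$ that contains the forced choice. Let $(s_1,j_1),\dots,(s_r,j_r)$ be its choices from that one on, and let $s_{r+1}$ be the state in which it returns. Then $r\le H$, and we put $r=0$ outside $A$. Let $e_k$ be the cell of $C(i,s_k,j_k)$, treating the constant 0 as an extra cell that is never changed. Define
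$$g_k=\theta_{e_k}-V_\theta(i,s_{k+1}),\qquad F_f=\sum_{k\le r:\ e_k=f}(g_k-m\xi).$$
A *pass* queries $EF_f$ for every common cell $e$ of $i$ and every cell $f$ of $i$. If some answer exceeds $6mH\beta$, lower one such $\theta_f$ by $\beta$ and begin a new pass. Stop if no answer does, or if $\theta_f$ would fall below $-1$.

**Lemma 2.** *Suppose that every non-rare cell of every proper descendant of $i$ is within $\xi$ of its true value. Then Coarse leaves every common cell of $i$ within $0.42\Delta$ of its true value.*

**Proof:** Write $D(f)=\theta_f-\theta^*_f$. Initially $D(f)\ge0$ for all cells of $i$. Suppose that this holds at the start of a pass, and consider the trial for $e$. Put
$$D_k=D(e_k),\qquad D_{r+1}=0,\qquad Z_k=V^*(i,s_{k+1})-\theta^*_{e_k}.$$
If $j_k$ were run under $\pi^*$, exactness would give $Z_k$ conditional mean zero. The actual run can be coupled to agree with that run unless it meets a rare cell. Thus $|E[Z_k\mathbf 1_I]|\le2\beta$ for any event $I\subseteq\{k\le r\}$ that is determined when $j_k$ is invoked.

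Let $b=m\xi+2m\cdot\mathbf 1\{\text{the trial meets a rare cell}\}$. The estimated value of each child available at $s_{k+1}$ errs by at most $b$. Since $D\ge0$ and $j_{k+1}$ is greedy,
$$V^*(i,s_{k+1})-b\;\le\; V_\theta(i,s_{k+1})\;\le\; V^*(i,s_{k+1})+b+D_{k+1}.$$
This also holds for $k=r$, when both values are zero. Therefore
$$D_k-D_{k+1}-Z_k-b\;\le\; g_k\;\le\; D_k-Z_k+b.\tag{5}$$

The upper bound in (5) gives
$$EF_f\le H\,D(f)+4mH\beta.\tag{6}$$
An answer above $6mH\beta$ thus implies $D(f)>\beta$. So each update preserves $D\ge0$, and the procedure stops only when all answers are at most $6mH\beta$.

At that point $EF_f\le7mH\beta$ for every $f$. For the constant cell this follows from (6). Sum over at most $2m$ cells and telescope the lower bound in (5):
$$14m^2H\beta\;\ge\;\sum_fEF_f\;\ge\; P_eD(e)-4mH\beta-2mH\xi P_e .$$
Hence
$$0\le D(e)\le 36m^2H\beta/\lambda+2mH\xi\le14m^2H\xi=0.42\Delta.\qquad∎$$

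Coarse magnifies the errors that it inherits. The second procedure uses the gap to restore the original accuracy, so that errors do not compound with depth.

**Procedure Fine$(i,\lambda)$.** For each common cell $e$ of node $i$, query $EF$ under the trial for $e$. On $A$, let $F$ be the reward collected between the return of $j_1$ and the return of $i$. If $i$ is primitive, let it be the reward of the forced action. Outside $A$, let $F=0$. When all answers are in, set each such $\theta_e$ to its answer divided by $\mu_e$, clipped to $[-1,1]$.

**Lemma 3.** *Suppose that $i$ is primitive, or that the hypothesis of Lemma 2 holds and every non-rare cell of $i$ is within $0.42\Delta$ of its true value. Then Fine leaves every common cell of $i$ within $\xi$ of its true value.*

**Proof:** After the forced choice, the trial agrees with $\pi^*$ until $i$ returns, unless it meets a rare cell. Thus $|EF-P_e\theta^*_e|\le2\beta$. The answer is then within $2\beta+2\tau\le3\beta$ of $\mu_e\theta_e^*$. Dividing by $\mu_e>\lambda$ gives an error of at most $\xi$. ∎

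**Theorem 2 (Upper Bound).** *Consider a problem of depth $d$ and gap $\Delta$ with an exact abstraction of size $m$. In the original units, let $0<\Delta,\varepsilon\le R$, and let $0<\delta<1$. There is a learner that succeeds with probability at least $1-\delta$ using at most*
$$(2mHR/\Delta)^{O(\min(d,\sqrt m))}\,(R/\varepsilon)^4\,\log(2/\delta)$$
*episodes.*

**Proof:** We continue in the rescaled units. The *height* of a node is the length of its longest path to a leaf. We process nodes in order of height, omitting Coarse at the leaves. Call a table *good* if every cell with $\mu_e>\eta\varepsilon$ is within $\xi$ of its true value. We show that a good table is produced after the last restart.

*Case $d\le\sqrt m$.* Take $\tau=\varepsilon\eta^{2d+2}$ and $\lambda_h=\varepsilon\eta^{2(d-h)+1}$. At a node $i$ of height $h$, run Coarse$(i,\eta\lambda_h)$ and then Fine$(i,\lambda_h)$.

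By induction, the cells of its descendants with $\mu_e>\lambda_{h-1}=\eta^2\lambda_h$ are within $\xi$. Lemma 2 then makes the cells of $i$ with $\mu_e>\eta\lambda_h$ accurate to $0.42\Delta$. Lemma 3 makes those with $\mu_e>\lambda_h$ accurate to $\xi$. Since $\lambda_h\le\eta\varepsilon$, the final table is good.

*Case $d>\sqrt m$.* Take $\kappa=\lceil\sqrt m\,\rceil$ and $\tau=\varepsilon\eta^{\kappa}$. The intervals $(\varepsilon\eta^{k+1},\varepsilon\eta^k]$, for $0\le k<\kappa$, are disjoint. So one of them contains $\mu_e$ for at most $\sqrt m$ cells. Choose such an interval afresh after each restart, write it as $(\eta\lambda,\lambda]$, and call these the *middle* cells. Every other cell is common or rare.

Fix a grid of at most $3/\xi$ points that comes within $\xi$ of every point of $[-1,1]$. Build one table for each assignment of grid points to the middle cells. At each node $i$, run Coarse$(i,\lambda)$, overwrite the middle cells of $i$ with their assigned values, and run Fine$(i,\lambda)$. Some assignment is within $\xi$ on all middle cells. For that assignment, Lemmas 2 and 3 show by induction that all non-rare cells end within $\xi$. Since $\lambda\le\varepsilon$, its table is good.

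*Output.* Test the greedy policy of each table, query its return, and output the policy with the best answer. The greedy policy of a good table agrees with $\pi^*$ unless it meets a cell with $\mu_e\le\eta\varepsilon$. This has probability at most $3m\eta\varepsilon$. The output therefore has return at least
$$J(\pi^*)-6m\eta\varepsilon-2\tau\;\ge\; J(\pi^*)-\varepsilon .$$

*Number of episodes.* Each table takes $O(m/\tau)$ passes and $O(m^3/\tau)$ queries. Between restarts, we build one table in the first case and at most $(3/\xi)^{\sqrt m}$ in the second. These bounds, and the bound on restarts, hold whatever the answers are. Let $Q$ be the resulting bound on the total number of queries.

By Hoeffding's inequality and a union bound, $O((mH/\tau)^2\log(2Q/\delta))$ fresh episodes per query make all answers accurate with probability at least $1-\delta$. In both cases $1/\tau=\varepsilon^{-1}\eta^{-O(\min(d,\sqrt m))}$. The total depends on $\varepsilon$ through a factor of at most $\varepsilon^{-3}\log^2(2/\varepsilon)=O(\varepsilon^{-4})$. Undoing the rescaling gives the stated bound. ∎

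The superpolynomial cost comes entirely from exploration. Suppose that the learner could start at an entry of any cell it chose. Then every $\mu_e$ would be 1. With $\lambda=1/2$ and $\tau=\eta/2$, there would be no rare or middle cells, and one sweep would find $\pi^*$ with polynomially many samples.

**Theorem 3 (Sample Complexity with State Abstraction).** *Consider all problems of depth at most $d$ that have an exact abstraction of size at most $m$, with $\Delta=\varepsilon=1$ and $H,R\le m^2$. Let $T(m,d)$ be the least number of episodes with which some learner succeeds with probability at least $1/2$ on each of them. There are absolute constants $c,c'>0$ and $m_0$ such that, for all $m\ge m_0$ and $d\ge4$,*
$$m^{c\min(d,\sqrt m)}\;\le\; T(m,d)\;\le\; m^{c'\min(d,\sqrt m)} .$$
*The lower bound holds already for abstractions given by Conditions 1–4.*

**Proof:** The upper bound is Theorem 2. For the lower bound, use the Quiz Task with
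$$q=\lfloor\sqrt m/13\rfloor,\qquad n=\min(q,\lfloor d/2\rfloor-1),\qquad L=2n,\qquad p=1/(q+1).$$
Its depth is $2n+2\le d$, and by (2) its size is at most $162q^2\le m$. Its horizon and rewards are $O(m^{3/2})$, its gap is 1, and $K/4\ge1$. By (4),
$$T(m,d)+1\ge(\sqrt m/13)^n/8,$$
where $n=\Omega(\min(d,\sqrt m))$. ∎

## 5 Conclusion

Given an action gap, safe state abstraction permits polynomial learning at every fixed depth. The degree of the polynomial must grow linearly with the depth until the depth reaches about $\sqrt m$, and then it stops growing. No choice of learning rates or exploration policy for MAXQ-Q can avoid this cost. Any further abstraction condition that keeps the values exact will obey the same upper bound.

Two questions remain. When $R/\Delta$ is constant and the horizon is polynomial, our exponents differ by a factor of $\log m$. Also, the Quiz Task offers each child subtask only in its starting states, which is all that hierarchical execution needs. Our lower bound does not cover tables that must also store the value of re-entering a child partway through its run, as non-hierarchical execution [2] requires.
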